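# Exact rates of Nesterov's optimal method and its Lan–Lu–Monteiro variant on nondegenerate cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Lan, Lu and Monteiro solve a cone program by minimizing the squared residual of its primal-dual system. They use Nesterov's optimal method and a variant of it. The two have essentially the same $\mathcal O(1/\epsilon)$ bound, yet the variant was faster in all their comparisons. We show that, in the Euclidean setup, the two methods have different orders of convergence. For a semidefinite or second-order cone program with a unique, strictly complementary solution, the residual after $k$ iterations is $((2\beta)^{1/3}+o(1))k^{-4/3}$ for Nesterov's method and $(\ell+o(1))k^{-2}$ for the variant. Here $\beta\ge0$ is an explicit quadratic function of the starting point, and $\ell$ is zero or $2/\kappa$ for an eigenvalue $\kappa$ of an explicit curvature operator. For almost every solvable semidefinite program of order $n\ge3$ with $1\le m<n(n+1)/2$ constraints, started at the origin, the residual therefore stays below $\epsilon$ after $\Theta(\epsilon^{-3/4})$ iterations of Nesterov's method and $\mathcal O(\epsilon^{-1/2})$ iterations of the variant. Assuming only a Hölderian error bound of order $\gamma>3$, we also show that the variant needs $\mathcal O(\epsilon^{-1+1/\gamma})$ iterations, without restarts. All results are asymptotic for a fixed instance.

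**Keywords** Cone programming · smooth optimal method · dual averaging · exact convergence rate · semidefinite programming · error bound

**Mathematics Subject Classification** 65K05 · 90C22 · 90C25

## 1 Introduction

In [10], Lan, Lu and Monteiro proposed to solve the pair of cone programs

$$\min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathcal L\},\qquad \max\{\langle b,y\rangle:\mathcal A^*y+s=c,\ s\in\mathcal L^*\}\tag{1}$$

by minimizing, over $\mathcal L\times\mathbb R^m\times\mathcal L^*$, the squared residual of the system

$$\mathcal A^*y+s=c,\qquad \mathcal Ax=b,\qquad \langle c,x\rangle-\langle b,y\rangle=0.\tag{2}$$

They applied Nesterov's optimal method [13] and a variant of their own. The two differ only in an auxiliary sequence. Nesterov's method projects a step from the starting point along a weighted sum of all past gradients (dual averaging), whereas the variant projects a step from the previous auxiliary point. Both reach residual $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations, with the same leading constant in the bound, and updates of the two kinds are usually analyzed side by side [19]. Nevertheless, the variant saved between 14% and 26% of the iterations on each of the fifteen semidefinite programming (SDP) instances in [10, Table 3]. Is the variant provably faster on (2), and if so, by how much?

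Rates better than the worst case are known under growth conditions. SDP systems satisfy Hölderian error bounds [17]. If a smooth convex function grows with order $r>2$ around its minimizers, restarted methods reduce the objective gap as $\mathcal O(k^{-2r/(r-2)})$ [12, 16]. Without restarts, this rate is known for momentum $k/(k+\alpha)$ under an additional flatness condition [2, 4], or for coercive problems when $\alpha>5+8/(r-2)$ [3]. The methods of [10] correspond to $\alpha=3$ and use two projections per iteration, so these results neither cover nor distinguish them. Exact rates for tangential intersections have been found for alternating projections [14]. Duchi and Ruan [7] showed that nonlinear constraints can make stochastic dual averaging asymptotically suboptimal. We know of no exact rates for either accelerated method on (2).

In this paper we find these rates, with Euclidean prox-functions, when the solution is nondegenerate. For SDP and second-order cone programming it suffices that the solution be unique and strictly complementary.

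- For Nesterov's method, $k^{4/3}$ times the residual converges to an explicit constant (Theorem 1).
- For the variant, $k^2$ times the residual converges to one of finitely many explicit constants (Theorem 2).
- The first constant is positive for almost every solvable SDP with $n\ge3$ and $1\le m<n(n+1)/2$, with the starting point and norms of [10]. The ratio of the two iteration counts then grows at least as $\epsilon^{-1/4}$ (Corollary 1).

The difference is caused by the curvature of the cone: on nondegenerate linear programs both methods converge linearly. We also show that, under an error bound of order greater than 3, the variant attains the rate of the restarted methods even if the solution set is unbounded (Theorem 3). Our results concern the smooth formulation of (2). Splitting methods applied directly to (1) can converge linearly near a strictly complementary solution [8, 9].

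Section 2 states the methods, a one-step inequality and the nondegeneracy assumption. Section 3 derives the exact rates, and Section 4 treats the variant under an error bound. Section 5 contains concluding remarks. The Appendix verifies the nondegeneracy assumption for cone programs.

### 1.1 Notation

All spaces are finite-dimensional Euclidean spaces, identified with their duals. We write $\Pi$ for the projection onto a closed convex set $\mathcal U$, $N_{\mathcal U}(u)$ for its normal cone at $u$, and $\mathcal P^*$ for the dual of a cone $\mathcal P$. For a sequence $\{t_k\}$ we put $\operatorname{av}_K t_k:=K^{-1}\sum_{K\le k<2K}t_k$. The letter $C$ denotes positive constants that do not depend on the iteration index and may change from line to line.

## 2 The smooth formulation and the two methods

In this section we recall the setting of [10]. Given a linear operator $\mathcal E:U\to V$, a vector $e\in V$, a closed convex set $\mathcal U\subseteq U$ and a closed convex cone $\mathcal K^*\subseteq V$, consider the system

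$$\mathcal Eu-e\in\mathcal K^*,\qquad u\in\mathcal U.\tag{3}$$

System (2) is the case $u=(x,y,s)$, $\mathcal U=\mathcal L\times\mathbb R^m\times\mathcal L^*$ and $\mathcal K^*=\{0\}$. Solutions of (2) are always understood to lie in this set $\mathcal U$.

**Assumption 1** *The solution set $\mathcal S$ of (3) is nonempty.*

Let $\rho(u):=\operatorname{dist}(\mathcal Eu-e,\mathcal K^*)$ and $f:=\rho^2/2$. In [10] the methods are applied to $\rho^2$ with a Lipschitz constant $L\ge2\|\mathcal E\|^2$. Multiplying $\mathcal E$ and $e$ by $\sqrt{2/L}$, we assume from now on that $\|\mathcal E\|\le1$. With the prox-function $\|\cdot\|^2/2$, the methods then read as follows.

**The two algorithms:**

0) Choose $u_0^{sd}=u_0^{ag}=u_0\in\mathcal U$ and put $k=0$.

1) With $\tau_k:=2/(k+2)$, compute
$$u_k=(1-\tau_k)u_k^{sd}+\tau_ku_k^{ag},\qquad g_k=f'(u_k),\qquad u_{k+1}^{sd}=\Pi(u_k-g_k).\tag{4}$$

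2) Compute
$$u_{k+1}^{ag}=\Pi\Big(u_0-\sum_{i=0}^k\frac{i+1}2\,g_i\Big)\qquad\text{(Nesterov's method)},\tag{5}$$
or
$$u_{k+1}^{ag}=\Pi\Big(u_k^{ag}-\frac{k+2}2\,g_k\Big)\qquad\text{(the variant)}.\tag{6}$$

3) Increase $k$ by one and return to step 1.

We let $k(\epsilon)$ be the first index from which $\rho(u_k^{sd})$ remains at most $\epsilon$.

### 2.1 A one-step inequality

Write $x_k:=u_k^{sd}$ and $z_k:=u_k^{ag}$. For Nesterov's method put $a_k=(k+1)/2$, $A_k=k(k+1)/4$ and $\iota=1$. For the variant put $a_k=(k+2)/2$, $A_k=(k+1)^2/4$ and $\iota=0$. In both cases

$$a_k=\tau_kA_{k+1},\qquad \tfrac12\le\tau_k^2A_{k+1}\le1,\qquad (1-\tau_k)A_{k+1}\le A_k.\tag{7}$$

Let $p_0:=0$ and define

$$\begin{aligned}
p_{k+1}&:=z_k+\iota p_k-a_kg_k-z_{k+1}, & d_k&:=x_{k+1}-u_k,\\
n_{k+1}&:=-g_k-d_k, & \delta_k&:=d_k-\tau_k(z_{k+1}-z_k).
\end{aligned}\tag{8}$$

By (4)–(6), $p_k\in N_{\mathcal U}(z_k)$ and $n_{k+1}\in N_{\mathcal U}(x_{k+1})$. Finally, set

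$$F_k:=A_kf(x_k),\qquad l_k(u):=f(u_k)+\langle g_k,u-u_k\rangle,\qquad \Delta_k(u):=\tfrac12\|z_k-u\|^2+\iota\langle p_k,z_k-u\rangle.$$

The next lemma is the usual argument of [10, 13, 19], with several nonnegative terms retained.

**Lemma 1** *For both methods, every $u\in\mathcal U$ and every $k\ge0$,*

$$\begin{aligned}
&A_{k+1}\Big[l_k(x_{k+1})+\tfrac12\|d_k\|^2+\tfrac12\|\delta_k\|^2\Big]+a_k\langle n_{k+1},x_{k+1}-z_{k+1}\rangle\\
&\qquad+\tfrac12\|z_{k+1}-u\|^2+\langle p_{k+1},z_{k+1}-u\rangle\ \le\ A_{k+1}\,l_k\big((1-\tau_k)x_k+\tau_ku\big)+\Delta_k(u).
\end{aligned}\tag{9}$$

*Proof.* Let $\varphi:=l_k+\frac12\|\cdot-u_k\|^2$ and $\tilde x:=(1-\tau_k)x_k+\tau_kz_{k+1}=x_{k+1}-\delta_k$. Since $\varphi'(x_{k+1})=-n_{k+1}$ and $\langle n_{k+1},x_{k+1}-x_k\rangle\ge0$,

$$\varphi(\tilde x)\ge\varphi(x_{k+1})+\tau_k\langle n_{k+1},x_{k+1}-z_{k+1}\rangle+\tfrac12\|\delta_k\|^2.$$

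On the other hand, (7) gives

$$A_{k+1}\varphi(\tilde x)\le A_{k+1}l_k\big((1-\tau_k)x_k+\tau_ku\big)+a_k\langle g_k,z_{k+1}-u\rangle+\tfrac12\|z_{k+1}-z_k\|^2.$$

By (8), the last two terms add up to

$$\tfrac12\|z_k-u\|^2-\tfrac12\|z_{k+1}-u\|^2+\langle\iota p_k-p_{k+1},z_{k+1}-u\rangle.$$

It remains to use $\langle p_k,z_{k+1}-z_k\rangle\le0$. ∎

### 2.2 Nondegenerate solutions

We describe $\mathcal U$ near a solution by a cone reduction in the sense of Bonnans and Shapiro [6].

**Assumption 2** *We have $\mathcal K^*=\{0\}$. There are a solution $\bar u$, a closed convex cone $\mathcal P$ in a space $Z$, and a $C^3$ map $G$ from a neighborhood of $0\in U$ into $Z$, with $G(0)=0$ and $G'(0)$ onto, such that for small $h$,*

$$\bar u+h\in\mathcal U\iff G(h)\in\mathcal P.$$

*Put $T:=\ker G'(0)$ and $W:=T\cap\ker\mathcal E$. There are a unit vector $\bar v\in V$ and $\mu\in\operatorname{int}\mathcal P^*$ such that:*

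- *A1) $\mathcal E^*\bar v=G'(0)^*\mu$;*
- *A2) $\mathcal E(T)=\bar v^\perp$;*
- *A3) the quadratic form $q(h):=-\frac12\langle\mu,G''(0)[h,h]\rangle$ is positive on $W\setminus\{0\}$.*

Up to a common rescaling of $\bar v$ and $\mu$, these conditions involve only the linear functional $\langle\bar v,\cdot\rangle$. Their validity therefore does not depend on the scalar products on $U$ and $V$, or on the scaling of $\mathcal E$.

Write $q(h)=\frac12\langle Qh,h\rangle$ with $Q$ self-adjoint, and let $P$ be the orthogonal projection onto $W$. The subspace $W$ consists of the directions along which the affine set $\{\mathcal Eu=e\}$ is tangent to $\mathcal U$. The positive definite operator $H:=PQ|_W$ measures the curvature of $\mathcal U$ in those directions. For a starting point $u_0$, define

$$w_0:=P(u_0-\bar u),\qquad h^*:=H^{-1}w_0,\qquad \beta:=\langle w_0,h^*\rangle.\tag{10}$$

The following two propositions are proved in the Appendix.

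**Proposition 1** *Let $\mathcal L$ be a product of nonnegative orthants, positive semidefinite cones and second-order cones. If (2) has a unique solution $(\bar x,\bar y,\bar s)$ and $\bar x+\bar s\in\operatorname{int}\mathcal L$, then Assumption 2 holds.*

**Proposition 2** *Let $\mathcal L$ be the cone of positive semidefinite matrices of order $n\ge3$, and let $1\le m<n(n+1)/2$. For Lebesgue-almost every $(\mathcal A,b,c)$ for which (2) is solvable, the hypotheses of Proposition 1 hold. Moreover, for almost every such instance, $\beta>0$ for $u_0=0$ and every norm $(t_1\|x\|_2^2+t_2\|y\|_2^2+t_3\|s\|_2^2)^{1/2}$ on $U$ with $t_1,t_2,t_3>0$.*

Here $\|\cdot\|_2$ is the standard Euclidean (Frobenius) norm. The starting point and norms of [10, Subsection 5.1] are of this kind.

## 3 Exact rates at a nondegenerate solution

In this section we state and prove our main results.

**Theorem 1** *Under Assumption 2, for every $u_0\in\mathcal U$, Nesterov's method satisfies*

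$$\lim_{k\to\infty}k^{4/3}\,\|\mathcal Eu_k^{sd}-e\|=(2\beta)^{1/3}.$$

**Theorem 2** *Under Assumption 2, the following statements hold for the variant.*

*a) For every $u_0\in\mathcal U$, the limit*

$$\ell:=\lim_{k\to\infty}k^2\,\|\mathcal Eu_k^{sd}-e\|$$

*exists. It equals either $0$ or $2/\kappa$ for an eigenvalue $\kappa$ of $H$.*

*b) Suppose $W\ne\{0\}$. Let $\kappa_1$ be the least eigenvalue of $H$, and let $P_1$ be the orthogonal projection onto its eigenspace. For each $t_0\in(0,1)$, we have $\ell=2/\kappa_1$ for all $u_0\in\mathcal U\setminus\{\bar u\}$ that are sufficiently close to $\bar u$ and satisfy $\|P_1(u_0-\bar u)\|\ge t_0\|u_0-\bar u\|$.*

Starting points as in b) exist by Lemma 2 c) below, so the exponent 2 is exact whenever $W\ne\{0\}$. Combining the theorems with Proposition 2 answers the question of the Introduction.

**Corollary 1** *For almost every solvable SDP, with dimensions, norms and starting point as in Proposition 2, we have as $\epsilon\to0$*

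$$\begin{aligned}
k(\epsilon)&=(1+o(1))\,(2\beta)^{1/4}\epsilon^{-3/4}\quad\text{with }\beta>0&&\text{for Nesterov's method},\\
k(\epsilon)&\le(1+o(1))\,(2/\kappa_1)^{1/2}\epsilon^{-1/2}&&\text{for the variant}.
\end{aligned}$$

*Example 1* Let $\mathcal U=\{(s,t)\in\mathbb R^2:t\ge\kappa s^2/2\}$ with $\kappa>0$, $\mathcal E(s,t)=t$ and $e=0$. If $u_0$ has abscissa $s_0$, then $H=\kappa$ and $\beta=s_0^2/\kappa$. This example gives an informal picture of the difference between the methods. Let $\lambda$ be the weighted sum of the past residuals. Nesterov's method projects once, from a distance of about $\lambda$, which multiplies $s_0$ by roughly $1/(1+\kappa\lambda)$. The variant projects many times from short distances, and the contraction factors multiply to roughly $\exp(-\kappa\lambda)$.

For the rest of this section Assumption 2 holds, and we move the origin to $\bar u$. Thus $\bar u=0$, $e=0$ and $f(u)=\frac12\|\mathcal Eu\|^2$. We also write $\omega(h):=\langle\bar v,\mathcal Eh\rangle$.

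### 3.1 Local geometry

The next two lemmas hold for a sufficiently small $\eta\in(0,1/4]$, which is fixed afterwards. Their constants depend only on the instance and remain valid when $\eta$ is decreased.

**Lemma 2** *The following statements hold.*

*a) We have $\omega\ge0$ on $\mathcal U$. If $h\in\mathcal U$ and $\|h\|\le\eta$, then*

$$\|h\|^2\le C\big(\omega(h)+\|\mathcal Eh\|^2\big),\qquad \|h\|^2+\|h-Ph\|\le C\|\mathcal Eh\|.\tag{11}$$

*b) For the same points $h$,*

$$\omega(h)\ge q(Ph)-C\|h\|\|\mathcal Eh\|.\tag{12}$$

*If $G(h)=0$, then also $\omega(h)\le q(Ph)+C\|h\|\|\mathcal Eh\|$.*

*c) For every $w\in W$ there is a curve $h(t)=tw+\mathcal O(t^2)$ in $\mathcal U$, defined for small $t$, such that $\mathcal Eh(t)=(t^2q(w)+\mathcal O(t^3))\bar v$.*

*Proof.* If $h\in\mathcal U$, then $G(th)\in\mathcal P$ for small $t>0$. Hence $G'(0)h\in\mathcal P$, and $\omega(h)\ge0$ by A1.

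By A1 and Taylor's formula,

$$\omega(h)=\langle\mu,G(h)\rangle+q(h)+\mathcal O(\|h\|^3).\tag{13}$$

Since $\mu\in\operatorname{int}\mathcal P^*$, small $h\in\mathcal U$ satisfy $\|G(h)\|\le C\langle\mu,G(h)\rangle\le C(\|\mathcal Eh\|+\|h\|^2)$. The same bound then holds for $\|G'(0)h\|$. It also holds for $\|h-Ph\|$, because $W$ is the kernel of $(G'(0),\mathcal E)$. By A3 there are $C_1,C_2>0$ with

$$\|g\|^2\le C_1q(g)+C_2\|g-Pg\|^2\qquad\forall g\in U.\tag{14}$$

Taking $g=h$ and using (13) gives $\|h\|^2\le C(\omega(h)+\|\mathcal Eh\|^2+\|h\|^3)$. This proves the first inequality in (11). The second follows because $\omega(h)\le\|\mathcal Eh\|\le1$. Part b) follows from (13), since (11) bounds both $\|h\|^3$ and $|q(h)-q(Ph)|$ by $C\|h\|\|\mathcal Eh\|$.

By A2, the derivative at $0$ of the map $h\mapsto(G(h),\mathcal Eh-\omega(h)\bar v)$ is onto $Z\times\bar v^\perp$ and has kernel $W$. The zero set of this map is thus locally a $C^3$ manifold contained in $\mathcal U$, with tangent space $W$ at $0$. Together with (13), this gives c). ∎

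If $h\in\mathcal U$ and $\|h\|\ge\eta$, then (11) applied to $\eta h/\|h\|$ gives $\|\mathcal Eh\|\ge\eta^2/C$. So the solution is unique, and points of $\mathcal U$ with small residual are close to it.

**Lemma 3** *Let $h\in\mathcal U$ with $\|h\|\le\eta$, let $p\in N_{\mathcal U}(h)$, and let $v\in V$ satisfy $\lambda:=\langle\bar v,v\rangle\ge0$. Put $\sigma:=\|\mathcal E^*v+p\|$. Then:*

*a) $\|v-\lambda\bar v\|\le C(\sigma+\lambda\|h\|)$;*

*b) $\|Pp-\lambda HPh\|\le C(\sigma\|h\|+\lambda\|\mathcal Eh\|)$;*

*c) if $\sigma<\eta\|v\|$, then $\lambda\ge\|v\|/2$, $G(h)=0$, and every $h'\in\mathcal U$ with $\|h'\|\le\eta$ satisfies*

$$\lambda\|h-h'\|^2\le C\big(\langle p,h-h'\rangle+\lambda\|\mathcal Eh\|^2+\lambda\|\mathcal Eh'\|^2\big).$$

*Proof.* As $G'(h)$ is onto, the chain rule for normal cones [15, Exercise 6.7] gives $p=-G'(h)^*\nu$ with $\nu\in\mathcal P^*$ and $\langle\nu,G(h)\rangle=0$. By A2, the map $(v',\nu')\mapsto\mathcal E^*v'-G'(0)^*\nu'$ is injective on $\bar v^\perp\times Z$. It remains uniformly injective when $G'(0)$ is replaced by $G'(h)$. By A1,

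$$\mathcal E^*(v-\lambda\bar v)-G'(h)^*(\nu-\lambda\mu)=\mathcal E^*v+p+\lambda\,(G'(h)-G'(0))^*\mu.$$

Therefore

$$\|v-\lambda\bar v\|+\|\nu-\lambda\mu\|\le C(\sigma+\lambda\|h\|),\tag{15}$$

which proves a). Since $PG'(0)^*=0$,

$$Pp=-P(G'(h)-G'(0))^*\nu=\lambda PQh+\mathcal O\big(\lambda\|h\|^2+\|h\|\|\nu-\lambda\mu\|\big).$$

Now b) follows from (11) and (15).

In the situation of c), the right side of (15) is at most $2C\eta\|v\|$. For small $\eta$ we get $\lambda\ge\|v\|/2>0$ and $\nu/\lambda=\mu+\mathcal O(\eta)\in\operatorname{int}\mathcal P^*$. Hence $G(h)=0$. Expanding $G$ around $h$,

$$0\le\langle\nu,G(h')\rangle=\langle p,h-h'\rangle-\lambda q(h-h')+\mathcal O(\eta\lambda\|h-h'\|^2).$$

Combine this with (11) and with (14) for $g=h-h'$, and absorb the last term. ∎

### 3.2 Estimates common to both methods

Put $r_k:=\mathcal Eu_k$, so that $g_k=\mathcal E^*r_k$. Let

$$\Delta_k:=\Delta_k(0),\qquad \Phi_k:=F_k+\Delta_k,\qquad \Gamma_k:=k(k+1)\Phi_k.$$

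Since $f$ is quadratic,

$$l_k(x_{k+1})=f(x_{k+1})-\tfrac12\|\mathcal Ed_k\|^2,\qquad l_k((1-\tau_k)x_k)=(1-\tau_k)^2f(x_k)-\tfrac12\tau_k^2\|\mathcal Ez_k\|^2.$$

Thus (7) and Lemma 1 with $u=0$ give

$$\Phi_{k+1}\le\Phi_k-\tau_kF_k-D_k=(1-\tau_k)\Phi_k+\tau_k\Delta_k-D_k,\tag{16}$$

where $D_k$ is the following sum of nonnegative terms:

$$\begin{aligned}
D_k:={}&\tfrac14\|\mathcal Ez_k\|^2+\tfrac12A_{k+1}\big(\|d_k\|^2-\|\mathcal Ed_k\|^2\big)+\tfrac12A_{k+1}\|\delta_k\|^2\\
&+a_k\langle n_{k+1},x_{k+1}-z_{k+1}\rangle+(1-\iota)\langle p_{k+1},z_{k+1}\rangle.
\end{aligned}$$

In particular $\Phi_k$ is nonincreasing. Our error terms will be measured by $\theta_k:=(D_k+D_{k+1})^{1/2}$.

**Lemma 4** *For both methods, $x_k\to0$ and $z_k\to0$. For $k,K\ge1$, with constants independent of $u_0$,*

$$\sum_{k\ge K}\theta_k^2\le2\Phi_K,\qquad \operatorname{av}_K\theta_k\le(2\Phi_K/K)^{1/2},\tag{17}$$

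$$\|\mathcal Ez_k\|+\|\mathcal Ez_{k+1}\|+\|z_{k+1}-z_k\|+k\|d_k\|\le C\theta_k,\tag{18}$$

$$\|z_k\|+k\|\mathcal Ex_k\|+k\|r_k\|\le C\Phi_k^{1/2},\tag{19}$$

$$\Gamma_{2K}\le\Gamma_K+4K^2\operatorname{av}_K\Delta_k-K^2\sum_{K\le k<2K}D_k.\tag{20}$$

*If $\|x_k\|\le\eta$ and $\|x_{k+1}\|\le\eta$, then also*

$$\|x_k\|\le C\Phi_k^{1/4}k^{-1/2},\tag{21}$$

$$\|r_k-q(Px_{k+1})\bar v\|\le C\big(\theta_k/k+\|r_k\|\|x_{k+1}\|\big).\tag{22}$$

*Proof.* Summing (16) gives (17). Multiplying (16) by $(k+1)(k+2)$ and summing gives (20).

The definition of $D_k$ bounds $\|\mathcal Ez_k\|$, $\|\mathcal Ez_{k+1}\|$ and $k\|\delta_k\|$ by $C\theta_k$. By (8), the same bound holds for $k\|\mathcal Ed_k\|$. The second term of $D_k$ then extends it to $k\|d_k\|$, and (8) extends it to $\|z_{k+1}-z_k\|$. This proves (18).

Inequality (19) follows from the definition of $\Phi_k$ and from $r_k=(1-\tau_k)\mathcal Ex_k+\tau_k\mathcal Ez_k$. By (17)–(19), $\mathcal Ex_k$ and $\mathcal Ez_k$ tend to zero, and hence so do $x_k$ and $z_k$. Inequality (21) follows from (11) and (19).

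For (22), apply Lemma 3 with $h=x_{k+1}$, $p=n_{k+1}$ and $v=r_k$. Here $\lambda=\omega(u_k)\ge0$, $\sigma=\|d_k\|$ and $\|\mathcal Eh-r_k\|\le\|d_k\|$. If $\|d_k\|\ge\eta\|r_k\|$, then both $\|r_k\|$ and $q(Ph)\le C\|\mathcal Eh\|$ are $\mathcal O(\|d_k\|)$. Otherwise $G(h)=0$, and (22) follows from Lemma 3 a), Lemma 2 b) and $|\lambda-\omega(h)|\le\|d_k\|$. ∎

These estimates already settle the case without curvature, which includes the linear programs covered by Proposition 1.

**Proposition 3** *If Assumption 2 holds with a linear map $G$, then both methods converge R-linearly.*

*Proof.* Here $q=0$, so $W=\{0\}$ by A3. Near $0$ the set $\mathcal U$ is a cone, so $\langle p_k,z_k\rangle=0$ for large $k$. For large $k$, (22) gives $k\|r_k\|\le C\theta_k$, while (11) and (18) give $\|z_k\|\le C\theta_k$. Hence $\Phi_k\le C\theta_k^2\le C(\Phi_k-\Phi_{k+2})$. ∎

In general, (22) determines the residual only at indices where $\theta_k$ is small. The next lemma uses the monotonicity of $\Phi_k$ to pass to all indices. Let $j=j(k)$ minimize $\theta_j$ over the integers in $[k-k^{5/6},k]$.

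**Lemma 5** *Let $\alpha\in\{2/3,1\}$ and suppose $\Phi_k=\mathcal O(k^{2-4\alpha})$. Then $\theta_j=o(k^{-\alpha})$. If moreover $k^{2\alpha}q(Px_k)\to\ell$ and $\Delta_j\le\Delta_k+o(k^{2-4\alpha})$, then $k^{2\alpha}\|\mathcal Ex_k\|\to\ell$.*

*Proof.* By (17), $\theta_j=\mathcal O(k^{7/12-2\alpha})=o(k^{-\alpha})$. By (12) and (19),

$$\|\mathcal Ex_k\|\ge\omega(x_k)\ge(\ell-o(1))k^{-2\alpha}.$$

Since $\theta_j/j=o(k^{-2\alpha})$, relation (22) gives $k^{2\alpha}\|r_j\|\to\ell$. By (18), also $k^{2\alpha}\|\mathcal Ex_j\|\to\ell$. Finally, $\Phi_k\le\Phi_j$ implies $F_k\le F_j+o(k^{2-4\alpha})$. As $A_j\sim A_k\sim k^2/4$, this is the matching upper bound. ∎

Both proofs below use the identity

$$\tau_kz_k=x_{k+1}-x_k+\tau_kx_k-d_k.\tag{23}$$

They also use the following standard consequence of the Arzelà–Ascoli theorem, familiar from stochastic approximation [5].

**Limit principle.** Let $\{y_k\}$ lie in a compact set near which a vector field $\mathcal X$ is smooth, and suppose that

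$$\sum_{K\le k<2K}\|y_{k+1}-y_k-\mathcal X(y_k)/k\|\to0\qquad(K\to\infty).$$

If $K_i\to\infty$, then a subsequence of the functions $t\mapsto y_{\lfloor K_i\exp t\rfloor}$ converges, locally uniformly on $\mathbb R$, to a solution of $y'=\mathcal X(y)$. In particular, every limit point of $\{y_k\}$ lies on a solution that is defined on $\mathbb R$ and consists of limit points. The first conclusion also holds if the sequence $\{y_k\}$ depends on $i$, provided that the hypotheses are uniform in $i$.

### 3.3 Nesterov's method

In this subsection, constants may depend on $u_0$, and $k$ and $K$ are large. Let

$$v_k:=\sum_{i<k}a_ir_i,\qquad \lambda_k:=\langle\bar v,v_k\rangle=\sum_{i<k}a_i\omega(u_i).$$

The sequence $\lambda_k$ is nonnegative and nondecreasing. By (8), $z_k+p_k+\mathcal E^*v_k=u_0$. Hence

$$\Delta_k=\max_{h\in\mathcal U}\Big\{\langle u_0,h\rangle-\langle v_k,\mathcal Eh\rangle-\tfrac12\|h\|^2\Big\},\tag{24}$$

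with the maximum attained at $z_k$. Lemma 3 applies to $(h,p,v)=(z_k,p_k,v_k)$, and $\sigma=\|u_0-z_k\|$ is bounded. Part a) of that lemma, (11) and (18) give

$$\Delta_k\le\langle w_0,z_k\rangle-\lambda_k\omega(z_k)+C(1+\lambda_k\|z_k\|)\theta_k.\tag{25}$$

**Lemma 6** *For Nesterov's method, $\Phi_k=\mathcal O(k^{-2/3})$. If $w_0=0$, then $\Phi_k=\mathcal O(k^{-1})$.*

*Proof.* By (16), $\sum_k(\tau_kF_k+D_k)<\infty$, so $\sum_ka_k\|r_k\|^2<\infty$. The Cauchy–Schwarz inequality, applied to tails of this series, gives $\lambda_k=o(k)$.

Inserting the first inequality of (11) into (25) and maximizing over $\|z_k\|$, we obtain

$$0\le\Delta_k\le\langle w_0,z_k\rangle+C\theta_k+C\lambda_k\theta_k^2.$$

Multiply by $\tau_k$ and sum over $K\le k<2K$. By (23), (21), (18) and (17),

$$\operatorname{av}_K\Delta_k\le C\|w_0\|\Phi_K^{1/4}K^{-1/2}+C(\Phi_K/K)^{1/2}+o(1)\Phi_K.$$

By (20), $\Phi_{2K}\le(\frac14+o(1))\Phi_K+\operatorname{av}_K\Delta_k$. Young's inequality now yields

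$$\Phi_{2K}\le\tfrac13\Phi_K+C\|w_0\|^{4/3}K^{-2/3}+CK^{-1}.$$

Both claims follow by induction over powers of two and the monotonicity of $\Phi_k$. ∎

**Proof of Theorem 1:** If $w_0=0$, Lemma 6 and (19) give $\|\mathcal Ex_k\|=\mathcal O(k^{-3/2})$, which suffices. Assume $w_0\ne0$, so that $\beta>0$. By Lemmas 4 and 6,

$$\|r_k\|=\mathcal O(k^{-4/3}),\qquad \|x_k\|=\mathcal O(k^{-2/3}),\qquad \lambda_k=\mathcal O(k^{2/3}).$$

*Step 1: a lower bound on $\lambda_k$.* Insert the curve of Lemma 2 c) with $w=h^*$ into (24). Since $\langle u_0,h^*\rangle=\beta$ and $q(h^*)=\beta/2$, for all small $t>0$ we have

$$\Delta_k\ge t\beta-\tfrac12\lambda_kt^2\beta-C(t^2+\lambda_kt^3).$$

As $\Delta_k\to0$, this forces $\lambda_k\to\infty$. The choice $t=1/\lambda_k$ then gives

$$\lambda_k\Delta_k\ge\beta/2-o(1).\tag{26}$$

By Lemma 6, $\lambda_k\ge k^{2/3}/C$.

*Step 2: the limiting equation.* Since $P\mathcal E^*=0$, we have $Pp_k=w_0-Pz_k$. Lemma 3 b), (11) and (18) therefore give

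$$\lambda_kz_k=h^*+o(1)+\mathcal O(k^{2/3}\theta_k).\tag{27}$$

Let $\xi_k:=k^{2/3}Px_k$ and $\Lambda_k:=k^{-2/3}\lambda_k$. These pairs eventually lie in a compact subset of $W\times(0,\infty)$. From (23), (27) and (18),

$$k(\xi_{k+1}-\xi_k)=\frac{2h^*}{\Lambda_k}-\frac43\xi_k+o(1)+\mathcal O(k^{2/3}\theta_k).$$

In particular $\xi_{k+1}-\xi_k\to0$. From $\lambda_{k+1}-\lambda_k=a_k\langle\bar v,r_k\rangle$ and (22),

$$k(\Lambda_{k+1}-\Lambda_k)=\frac12q(\xi_k)-\frac23\Lambda_k+o(1)+\mathcal O(k^{1/3}\theta_k).$$

By (17), $\operatorname{av}_K(k^{2/3}\theta_k)=\mathcal O(K^{-1/6})$. So the limit principle applies with the system

$$\xi'=\frac{2h^*}\Lambda-\frac43\xi,\qquad \Lambda'=\frac12q(\xi)-\frac23\Lambda.\tag{28}$$

Consider a solution that stays in a compact subset of $W\times(0,\infty)$ for all $t\in\mathbb R$. Integrating the first equation from $-\infty$ shows that $\xi=\chi h^*$, where the scalar function $\chi$ lies between two positive constants. Then

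$$\chi'=\frac2\Lambda-\frac43\chi,\qquad \Lambda'=\frac\beta4\chi^2-\frac23\Lambda.$$

The only equilibrium is $\Lambda_*=(27\beta/32)^{1/3}$, $\chi_*=3/(2\Lambda_*)$. The nonnegative function

$$\Omega:=\int_{\Lambda_*}^\Lambda\Big(\frac2{\Lambda_*}-\frac2s\Big)ds+\frac\beta4\int_{\chi_*}^\chi(s^2-\chi_*^2)\,ds$$

satisfies

$$\Omega'=-\frac{4(\Lambda-\Lambda_*)^2}{3\Lambda\Lambda_*}-\frac\beta3(\chi+\chi_*)(\chi-\chi_*)^2\le-\Omega/C.$$

Since $\Omega$ is bounded on $\mathbb R$, it vanishes identically. Hence $\Lambda_k\to\Lambda_*$ and

$$k^{4/3}q(Px_k)\to\tfrac43\Lambda_*=(2\beta)^{1/3}.$$

*Step 3: the residual.* We use Lemma 5 with $\alpha=2/3$. At $j=j(k)$ we have $\lambda_j\theta_j\to0$, so $\lambda_jz_j\to h^*$ by (27). Multiplying (25) by $\lambda_j$ and using (12) and (18),

$$\lambda_j\Delta_j\le\langle w_0,h^*\rangle-q(h^*)+o(1)=\beta/2+o(1).$$

Together with (26) and $\lambda_j/\lambda_k\to1$, this gives $\Delta_j\le\Delta_k+o(k^{-2/3})$. Lemma 5 completes the proof. ∎

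### 3.4 The variant

For the variant, $\Delta_k=\frac12\|z_k\|^2\to0$, and so $\Phi_k\to0$ by (16). By (19) and the remark after Lemma 2, we can fix $\phi\in(0,1]$ such that $\|x_k\|\le\eta$ and $\|z_k\|\le\eta$ whenever $k\ge1$ and $\Phi_k\le\phi$. The number $\phi$ and the constants in the next two lemmas do not depend on $u_0$.

The first lemma shows that curvature produces additional decrease in (16). It uses the last term of $D_k$, which is absent for Nesterov's method.

**Lemma 7** *If $\phi$ is small enough, $k\ge1$ and $\Phi_k\le\phi$, then*

$$k\|r_k\|\big(\|z_{k+1}\|^2+\|r_k\|\big)\le C\theta_k^2.$$

*Proof.* Suppose first that $\eta\|r_k\|\le\max\{\|d_k\|,\|z_{k+1}-z_k\|/a_k\}$. Then $k\|r_k\|\le C\theta_k$ by (18). Also $\|z_{k+1}\|^2\le C\theta_k$ by (11) and (18). The claim follows.

Otherwise Lemma 3 c) applies, with $v=r_k$, to both triples

$$(h,p,h')=(z_{k+1},\,p_{k+1}/a_k,\,0),\qquad (h,p,h')=(x_{k+1},\,n_{k+1},\,z_{k+1}).$$

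In both cases $\langle p,h-h'\rangle\le D_k/a_k$. With $\lambda=\omega(u_k)\ge\|r_k\|/2$, we have $\|d_k\|\le\lambda/2$, and hence $\|\mathcal Ex_{k+1}\|\le3\lambda$. Adding the two conclusions gives

$$\lambda\big(\|z_{k+1}\|^2+\|x_{k+1}\|^2\big)\le C\big(\theta_k^2/k+\lambda^3+\lambda\theta_k^2\big).$$

Since $G(x_{k+1})=0$, Lemma 2 b) gives $\lambda/2\le\omega(x_{k+1})\le C\|x_{k+1}\|^2$. So $\|x_{k+1}\|^2$ may be replaced by $\lambda$ on the left. Finally, $\lambda\le C\sqrt\phi/k$ by (19). Thus $\lambda\theta_k^2\le C\theta_k^2/k$, and for small $\phi$ the term $\lambda^3$ can be absorbed. ∎

**Lemma 8** *There is a constant $M$ such that, if $K\ge2$ and $\Phi_K\le\phi$, then $\Gamma_k\le4\max\{\Gamma_K,M\}$ for all $k\ge K$.*

*Proof.* For $k\ge K$, Lemma 7 and the bound $\|\mathcal Ex_k\|\le C(\|r_k\|+\theta_k/k)$ give $F_k\le Ck\theta_k^2$. Averaging $\Phi_{2K}\le F_k+\Delta_k$ over $K\le k\le2K-2$, we find a constant $C_0$ with

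$$\Gamma_{2K}\le C_0K^2\Big(\operatorname{av}_K\Delta_k+\sum_{K\le k<2K}D_k\Big).$$

Dividing by $C_0$ and adding (20) yields

$$(1+1/C_0)\,\Gamma_{2K}\le\Gamma_K+5K^2\operatorname{av}_K\Delta_k.\tag{29}$$

We next bound the last average. By (8), $Pz_{k+1}-Pz_k=-Pp_{k+1}$. Apply Lemma 3 b) to $(h,p,v)=(z_{k+1},p_{k+1},a_kr_k)$. Here $\sigma=\|z_{k+1}-z_k\|\le a_k\|r_k\|$, since $\Pi$ is nonexpansive. Thus, whenever $\|z_{k+1}\|\le\eta$,

$$\|Pz_{k+1}-Pz_k\|\le Ca_k\|r_k\|\|z_{k+1}\|.\tag{30}$$

Let $\psi_k:=\|Pz_k\|\,Pz_k$. For $k\ge K$ we have $\|\psi_k\|\le2\Phi_K$. By (30), (18) and Lemma 7,

$$\|\psi_{k+1}-\psi_k\|\le2\|z_{k+1}\|\|Pz_{k+1}-Pz_k\|+\|z_{k+1}-z_k\|^2\le C\theta_k^2.$$

So $\{\psi_k\}_{k\ge K}$ has total variation at most $C\Phi_K$. Take the scalar product of (23) with $\psi_k$ and sum by parts. By Lemma 4 and $\Phi_K\le1$,

$$\sum_{K\le k<2K}\tau_k\|Pz_k\|^3\le C\Phi_K\Big(\max_{K\le k\le2K}\|x_k\|+\sum_{K\le k<2K}\|d_k\|\Big)\le C\Phi_K^{5/4}K^{-1/2}.$$

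Hölder's inequality gives $\operatorname{av}_K\|Pz_k\|^2\le C\Phi_K^{5/6}K^{-1/3}$. Also $\operatorname{av}_K\|z_k-Pz_k\|^2\le C\Phi_K/K$ by (11), (17) and (18). Hence (29) becomes

$$(1+1/C_0)\,\Gamma_{2K}\le\Gamma_K+C\,\Gamma_K^{5/6}.$$

With $M:=(CC_0)^6$, this implies $\Gamma_{2K}\le\max\{\Gamma_K,M\}$. We conclude by iterating and noting that $\Gamma_k\le4\Gamma_K$ for $K\le k\le2K$. ∎

**Proof of Theorem 2:** a) By Lemma 8, $\Gamma_k$ is bounded. By Lemma 4, the quantities $\|x_k\|$, $\|z_k\|$, $\theta_k$ and $k\|r_k\|$ are $\mathcal O(1/k)$, and $\sum_{k\ge K}\theta_k=\mathcal O(K^{-1/2})$. By (23) and (30), the increments of $Px_k$ and $Pz_k$ are $\mathcal O(k^{-2})$.

Let $\xi_k:=kPx_k$ and $\zeta_k:=kPz_k$. Relation (22) and Lemma 3 b), applied as in (30), give

$$a_k\omega(u_k)=\frac{q(\xi_k)}{2k}+\mathcal O(\theta_k+k^{-2}),\qquad Pz_{k+1}-Pz_k=-a_k\omega(u_k)HPz_{k+1}+\mathcal O(\theta_k/k).$$

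Together with (23), these show that the bounded sequence $(\xi_k,\zeta_k)$ satisfies the hypothesis of the limit principle, with errors $\mathcal O(\theta_k+k^{-2})$, for the system

$$\xi'=2\zeta-\xi,\qquad \zeta'=\zeta-\tfrac12q(\xi)H\zeta.\tag{31}$$

Eliminating $\zeta$ gives $\xi''=\xi-\frac12q(\xi)H(\xi+\xi')$. Consequently the function

$$\Psi(\xi,\zeta):=\tfrac12\|2\zeta-\xi\|^2-\tfrac12\|\xi\|^2+\tfrac14q(\xi)^2$$

satisfies $\Psi'=-q(\xi)\,q(\xi')\le0$ along solutions.

If $\Psi$ is constant along a solution, then at each time $\xi=0$ or $\xi'=0$. So $\|\xi\|$ is constant, and the solution is an equilibrium. At an equilibrium, $\xi=2\zeta=\frac12q(\xi)H\xi$. Thus either $\xi=0$, or $H\xi=\kappa\xi$ and $q(\xi)=2/\kappa$. In both cases $\|\xi\|^2=q(\xi)^2$ and $\Psi=-q(\xi)^2/4$.

Put $\Psi_k:=\Psi(\xi_k,\zeta_k)$. Taylor's formula gives $\Psi_{k+1}\le\Psi_k+C(\theta_k+k^{-2})$. Hence $\Psi_k$ has a limit $\Psi_\infty$, and for large $k$,

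$$\Psi_\infty\le\Psi_k+Ck^{-1/2}.\tag{32}$$

By the limit principle, all limit points of $(\xi_k,\zeta_k)$ are equilibria with $\Psi=\Psi_\infty$. Therefore $k^2q(Px_k)\to\ell:=2\sqrt{-\Psi_\infty}$, and $\ell$ is $0$ or of the form $2/\kappa$.

It remains to apply Lemma 5 with $\alpha=1$. At $j=j(k)$ we have $\|z_j-Pz_j\|\le C\theta_j=o(1/k)$ and $\|Pz_j-Pz_k\|=\mathcal O(k^{-7/6})$. So $\Delta_j\le\frac12\|Pz_k\|^2+o(k^{-2})\le\Delta_k+o(k^{-2})$, as required.

b) Suppose the claim fails. Then there are starting points $u_0^i$ with $s_i:=\|u_0^i\|\to0$, $Pu_0^i/s_i\to w$ and $P_1w\ne0$, whose limits satisfy $\ell_i\ne2/\kappa_1$.

In the $i$-th run, $\Phi_k\le\Phi_0\le s_i^2$. Lemma 8 with $K=\lceil1/s_i\rceil$ then bounds $\Gamma_k$ uniformly in $k$ and in large $i$. So the estimates of part a), including (32), hold for all $k\ge1$, uniformly in large $i$. The limit principle with $K_i=1/s_i$ produces a bounded solution $(\xi,\zeta)$ of (31) on $\mathbb R$.

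By (21), $\|\xi_k\|^2\le Cks_i$. By (19) and (30), $\|Pz_k-Pu_0^i\|\le Cks_i^2$. In the limit,

$$\|\xi(t)\|^2+\|\exp(-t)\zeta(t)-w\|\le C\exp t.$$

The second equation in (31) therefore gives

$$\zeta(t)=\exp\big(tI-S(t)H\big)w,\qquad S(t):=\frac12\int_{-\infty}^tq(\xi(s))\,ds.$$

This solution is not constant and tends to the origin as $t\to-\infty$, so $\Psi$ eventually becomes negative. Its limit points as $t\to+\infty$ lie on solutions with constant $\Psi$, and are thus nonzero equilibria. Since $\zeta$ is bounded, $S(t)\to\infty$, and so $\zeta/\|\zeta\|\to P_1w/\|P_1w\|$. These equilibria therefore belong to the eigenvalue $\kappa_1$, and $\Psi(\xi(t),\zeta(t))\to-1/\kappa_1^2$.

Apply (32) at $k=\lfloor K_i\exp t\rfloor$. Letting $i\to\infty$ along the subsequence and then $t\to\infty$, we get $\liminf\ell_i\ge2/\kappa_1$. But the $\ell_i$ lie in a finite set whose largest element is $2/\kappa_1$. This is a contradiction. ∎

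## 4 The variant under an error bound

In this section we drop Assumption 2 and return to the general system (3). We say that (3) has an *error bound of order $\gamma$* if, for every bounded set $B$, there is a constant $C$ with

$$\operatorname{dist}(u,\mathcal S)^\gamma\le C\rho(u)\qquad\forall u\in\mathcal U\cap B.\tag{33}$$

An error bound of one order implies error bounds of all larger orders.

**Theorem 3** *Suppose that Assumption 1 holds and that (3) has an error bound of order $\gamma>3$. Then, for every $u_0\in\mathcal U$, the variant satisfies $\rho(u_k^{sd})=\mathcal O(k^{-\gamma/(\gamma-1)})$. Hence $k(\epsilon)=\mathcal O(\epsilon^{-1+1/\gamma})$.*

The proof combines two energies, in the spirit of [3, 4, 18], and uses the convexity of $\sqrt f$.

*Proof.* For $u\in\mathcal S$, the convexity of $\rho$ gives $f((1-\tau_k)x_k+\tau_ku)\le(1-\tau_k)^2f(x_k)$. Also $l_k\le f$ and $f(x_{k+1})\le l_k(x_{k+1})+\frac12\|d_k\|^2$. So Lemma 1 and (7) yield

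$$F_{k+1}+\tfrac12\|z_{k+1}-u\|^2\le(1-\tau_k)F_k+\tfrac12\|z_k-u\|^2\qquad\forall u\in\mathcal S.$$

Thus $\{z_k\}$ is bounded. So is $\{x_k\}$, since the projected gradient map is nonexpansive and fixes $\mathcal S$. With $R_k:=\frac12\operatorname{dist}(z_k,\mathcal S)^2$, we also obtain

$$F_{k+1}+R_{k+1}\le(1-\tau_k)F_k+R_k.\tag{34}$$

Next let $J_k:=\frac12\|z_k-x_k\|^2$ and $m_{k+1}:=1/((1-\tau_k)^2+\tau_k^2)$. Since $z_{k+1}-x_{k+1}=(1-\tau_k)(z_{k+1}-x_k)-\delta_k$, the Cauchy–Schwarz inequality gives

$$2m_{k+1}J_{k+1}\le\|z_{k+1}-x_k\|^2+\tau_k^{-2}\|\delta_k\|^2.$$

As $A_{k+1}=\tau_k^{-2}$, Lemma 1 with $u=x_k$ implies

$$F_{k+1}+m_{k+1}J_{k+1}\le\Big(\frac{k+2}{k+1}\Big)^2F_k+J_k.\tag{35}$$

Put $\Theta_k:=4F_k+3R_k+m_kJ_k$, and note that $m_k=1+4/k+\mathcal O(k^{-2})$. Adding three times (34) to (35), we get

$$\Theta_{k+1}\le\Theta_k-\frac{4-o(1)}k\,(F_k+J_k).$$

Let $\alpha:=2/(\gamma-1)<1$. By (33), $\operatorname{dist}(x_k,\mathcal S)^2\le C(F_k/k^2)^{1/\gamma}$. For each $t>0$, the triangle inequality and Young's inequality then give $R_k\le(1+t)J_k+tF_k+C_tk^{-\alpha}$. Therefore

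$$\Theta_k\le(4+3t+o(1))(F_k+J_k)+3C_tk^{-\alpha}.$$

Fix $\alpha'\in(\alpha,1)$ and take $t$ small. For large $k$,

$$\Theta_{k+1}\le(1-\alpha'/k)\,\Theta_k+Ck^{-1-\alpha}.$$

Since $(k+1)^{-\alpha}\ge(1-\alpha/k)k^{-\alpha}$, induction gives $\Theta_k=\mathcal O(k^{-\alpha})$. Hence $\rho(x_k)\le C\sqrt{F_k}/k=\mathcal O(k^{-1-\alpha/2})$, which is the claim. ∎

Under (33), $f$ grows with order $2\gamma$, so this is the rate of the restarted methods in [12, 16]. The variant attains it with no knowledge of $\gamma$. For a solvable SDP, Sturm's theorem [17] gives (33) with $\gamma=2^d$, where $d$ is the singularity degree of system (2). Thus $k(\epsilon)=\mathcal O(\epsilon^{-1+2^{-d}})$ whenever $d\ge2$.

Theorem 3 is false for Nesterov's method. By (11), a nondegenerate instance has error bounds of all orders $\gamma\in(3,4)$, for which $\gamma/(\gamma-1)>4/3$. Theorem 1 excludes such a rate when $\beta>0$.

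## 5 Concluding remarks

We have shown that replacing (5) by (6), which leaves the worst-case bound essentially unchanged, improves the complexity exponent from $3/4$ to at most $1/2$ on the generic SDPs of Corollary 1.

Lan, Lu and Monteiro also tested Nemirovski's prox-method [11], whose output is a uniform average of points $\tilde u_0,\dots,\tilde u_k\in\mathcal U$. Under Assumption 2, such an average has residual at least $(k+1)^{-1}\sum_i\omega(\tilde u_i-\bar u)$, and every term of this sum is nonnegative. Unless all the terms vanish, the residual cannot decrease faster than $1/k$. The exponents $1/2$, $3/4$ and $1$ rank the three methods in the order observed in [10]. Since our results are asymptotic, they do not predict the percentages measured there at moderate accuracy.

Two questions remain open. We proved that $\ell=2/\kappa_1$ only for the starting points of Theorem 2 b), and we expect this value for typical starting points. We also do not know whether the variant keeps the rate $k^{-2}$ on strictly complementary SDPs with more than one solution.

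## Appendix

**Proof of Proposition 1:** We may use the standard scalar products and normalize $(\bar v,\mu)$ at the end. For $x\in\mathcal L$, let $\mathcal F(x)$ be the span of the smallest face containing $x$. We build $G$ block by block, starting with the blocks of $x$.

- For a semidefinite block (an orthant consists of blocks of order one), choose an orthonormal basis in which $\bar x=\operatorname{Diag}(X_1,0)$ and $\bar s=\operatorname{Diag}(0,S_2)$, with $X_1,S_2\succ0$. Take the Schur complement $G(h)=h_{22}-h_{21}(X_1+h_{11})^{-1}h_{12}$, the semidefinite cone as $\mathcal P$, and $\mu=S_2$. Then $q(h)=\operatorname{tr}(S_2h_{21}X_1^{-1}h_{12})$.
- For a second-order block in which $\bar x=(\bar x_0,\bar x_1)$ and $\bar s$ are both nonzero, take $G(h)=\bar x_0+h_0-\|\bar x_1+h_1\|$, $\mathcal P=\mathbb R_+$ and $\mu=\bar s_0$. If $\bar x=0$, take $G(h)=h$, the second-order cone as $\mathcal P$, and $\mu=\bar s$. If $\bar s=0$, no component of $G$ is needed.

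In every case $G'(0)^*\mu=\bar s$ and the range of $G'(0)^*$ is $\mathcal F(\bar s)$. Moreover $q\ge0$, and the zeros of $q$ in $\ker G'(0)$ form $\mathcal F(\bar x)$. The blocks of $s$ are treated in the same way, with $\bar x$ and $\bar s$ exchanged. Hence $T^\perp=\mathcal F(\bar s)\times\{0\}\times\mathcal F(\bar x)$.

The adjoint of the operator in (2) is $\mathcal E^*(x',y',t)=(\mathcal A^*y'+tc,\ \mathcal Ax'-tb,\ x')$. It maps $\bar v=(\bar x,-\bar y,1)$ to $(\bar s,0,\bar x)$, which is A1.

For A2 we must show that $\mathcal E^*v\in T^\perp$ implies $v\in\mathbb R\bar v$. After subtracting a multiple of $\bar v$, we may assume $v=(x',y',0)$. Then $x'\in\mathcal F(\bar x)$, $\mathcal Ax'=0$ and $\mathcal A^*y'\in\mathcal F(\bar s)$. For small $t$, the point $(\bar x+tx',\bar y-ty',\bar s+t\mathcal A^*y')$ is feasible and complementary. Uniqueness gives $v=0$.

Finally, if $h\in W$ and $q(h)=0$, then $h\in\mathcal F(\bar x)\times\mathbb R^m\times\mathcal F(\bar s)$. So $\bar u+th$ solves (2) for small $t$, and $h=0$. This is A3. ∎

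**Proof of Proposition 2:** The first assertion is due to Alizadeh, Haeberly and Overton [1]. We include an argument because the second assertion uses the same parametrization. For a symmetric matrix $B$ with positive and negative parts $B_+,B_-\succeq0$, let

$$\Xi(\mathcal A,y,B):=(\mathcal A,\ \mathcal AB_+,\ \mathcal A^*y+B_-).$$

The preimages of $(\mathcal A,b,c)$ correspond to the solutions $(B_+,y,B_-)$ of (2). The map $\Xi$ is locally Lipschitz between spaces of equal dimension, so it sends null sets to null sets. Hence, for almost all data, every solution has $B$ nonsingular and is therefore strictly complementary. Where $B$ is nonsingular, $\Xi$ is smooth. By Sard's theorem, for almost all data the solutions are isolated, and by convexity there is at most one.

Let $r$ be the rank of $\bar x$. If $r=0$ then $b=0$, and if $r=n$ then $c$ lies in the range of $\mathcal A^*$. Both cases are null sets of data. So fix a nonsingular $B=\bar x-\bar s$ with $0<r<n$. In the basis used above, let $T_x:=\{h:h_{22}=0\}$ and $T_s:=\{h:h_{11}=0\}$. Define

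$$W_p:=T_x\cap\ker\mathcal A,\qquad W_d:=\{(y',-\mathcal A^*y'):\mathcal A^*y'\in T_s\}.$$

On these spaces $\langle c,x'\rangle=\langle\bar s,x'\rangle=0$ and $\langle b,y'\rangle=\langle\bar x,\mathcal A^*y'\rangle=0$. Hence $W_p\times W_d\subseteq W$. If $\beta=0$ for $u_0=0$ and some weights, then $\bar u\perp W$, and the following two conditions hold:

1. $\bar x\perp W_p$.
2. On $W_d$, the functional $(y',s')\mapsto\langle\bar y,y'\rangle$ is a multiple of $(y',s')\mapsto\langle\bar s,s'\rangle$.

Suppose $m<\dim T_x$. Condition 1 says that the fixed nonzero vector $\bar x\in T_x$ lies in the span of the projections onto $T_x$ of the $m$ constraint matrices. This fails for almost every $\mathcal A$.

Suppose instead $m\ge\dim T_x=r(r+1)/2+r(n-r)$. Then $\dim W_d\ge r(n-r)\ge2$. For each $\mathcal A$, condition 2 confines $\bar y$ to a proper subspace of $\mathbb R^m$.

By Fubini's theorem, the semialgebraic set of triples $(\mathcal A,\bar y,B)$ satisfying both conditions is null. So is its image under $\Xi$. ∎

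## References

1. F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming*, 77:111–128, 1997.
2. V. Apidopoulos, J.-F. Aujol, C. Dossal, and A. Rondepierre. Convergence rates of an inertial gradient descent algorithm under growth and flatness conditions. *Mathematical Programming*, 187:151–193, 2021.
3. J.-F. Aujol, C. Dossal, H. Labarrière, and A. Rondepierre. Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions. arXiv:2407.17063, 2024.
4. J.-F. Aujol, C. Dossal, and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM Journal on Optimization*, 29:3131–3153, 2019.
5. M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, 1999.
6. J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
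7. J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49:21–48, 2021.
8. X. Jiang. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035, 2026.
9. S. Kang, X. Jiang, and H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. Preprint, 2025.
10. G. Lan, Z. Lu, and R. D. C. Monteiro. Primal-dual first-order methods with $\mathcal O(1/\epsilon)$ iteration-complexity for cone programming. *Mathematical Programming*, 126:1–29, 2011.
11. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15:229–251, 2004.
12. A. Nemirovski and Y. E. Nesterov. Optimal methods of smooth convex minimization. *USSR Computational Mathematics and Mathematical Physics*, 25(2):21–30, 1985.
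13. Y. E. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.
14. H. Ochiai, Y. Sekiguchi, and H. Waki. Exact convergence rates of alternating projections for nontransversal intersections. arXiv:2108.06026, 2021.
15. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
16. V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM Journal on Optimization*, 30:262–289, 2020.
17. J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10:1228–1248, 2000.
18. W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17(153):1–43, 2016.
19. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington, 2008.
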